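# A short convergence proof for a branch-and-bound algorithm for non-convex Nash equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of convergence and finite termination for the branch-and-bound method of Kirst, Schwarze and Stein for continuous box-constrained non-convex Nash equilibrium problems. We keep their conditions on box selection and fathoming, and their assumption that strict ε-Nash equilibria exist and are dense among all ε-Nash equilibria. We require the bounding procedures to converge on all small boxes, and not only along nested sequences. This is automatic for monotone convergent bounds, and two examples show that the theorem is false if it is dropped for either the upper or the lower bounds.

## 1 Introduction

In a Nash equilibrium problem [5], each player $\nu=1,\dots,N$ minimizes an objective function in its own variables $x^\nu$, while the variables $x^{-\nu}$ of the other players are held fixed. Here the strategy sets are boxes $\Omega_\nu\subset\mathbb R^{n_\nu}$, their product $\Omega\subset\mathbb R^n$ is not a singleton, and the objective functions $\theta_\nu:\Omega\to\mathbb R$ are continuous. No convexity is assumed. We write $S_\nu(x^{-\nu})$ for the set of minimal points of $\theta_\nu(\cdot,x^{-\nu})$ on $\Omega_\nu$, so that $E=\bigcap_\nu\operatorname{gph}S_\nu$ is the set of Nash equilibria.

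An interval method for such problems was proposed by Kubica and Woźniak [4]. For convex games, Feinstein, Hey and Rudloff [1] compute a set between $E$ and the set of ε-Nash equilibria. Kirst, Schwarze and Stein [3] treat the non-convex case by spatial branch-and-bound. Their main result states that the inner and outer approximations of their method converge to each other [3, Theorem 5.5], and that the method terminates for every positive tolerance [3, Corollary 5.6]. Their proof extracts nested sequences of boxes for every player, shows that these converge to best responses, and then runs separate contradiction arguments for the two approximations.

The present paper replaces this by two observations. First, the two tests of the method bound the players' largest incentive to deviate from below and above, and these bounds differ by at most the bounding errors on three boxes. Second, there are only finitely many large boxes, and the boxes on which a test is based are bisected after use. No sequence of best responses has to be followed. The same argument also yields Theorem 3.4, Propositions 5.3 and 5.4, and Corollary 5.7 of [3].

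Two points in [3] need correction. We refer throughout to the preprint of December 19, 2022, and have not compared the later journal version.

* Convergence of bounds is defined in [3] along nested sequences only, although the proof of its Theorem 3.4 also uses monotonicity of the upper bounds. Under the literal definition the main result is false (Examples 5.2 and 5.3). We prove it for uniformly convergent bounds, which include all monotone convergent ones.
* The printed discarding test can remove ε-Nash equilibria (Example 5.1). The test needed for the announced enclosure contains an additional ε. Our proof covers both tests.

Several ingredients are known. The incentive function goes back to Nikaido and Isoda [6]. Confining undecided boxes to a thin layer is the idea behind set inversion by Jaulin and Walter [2]. Uniform convergence of bounds and the counting of large boxes are familiar from interval global optimization [7]. The validity of the two tests and the estimates in Lemma 3.3 are due to [3], and we reprove them. Our contribution is the gap estimate in Lemma 4.1 and its combination with counting in both lists of the method.

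Section 2 collects preliminaries, Section 3 states the algorithm, and Section 4 contains the proof. The examples follow in Section 5, and Section 6 concludes.

The width of a box $B$ is its Euclidean diameter $\operatorname{diag}(B)$. To bisect a box means to halve it along a longest edge. The Hausdorff distance is denoted by $\delta$. A minimum over the empty set, and the distance to the empty set, are $+\infty$.

## 2 Preliminaries

### 2.1 Convergent bounding procedures

For every player $\nu$ and every box $B\subseteq\Omega$ we are given real numbers with $\ell_\nu(B)\le\theta_\nu(x)\le u_\nu(B)$ for all $x\in B$. We put
$$w_\nu(B):=u_\nu(B)-\ell_\nu(B),\qquad \omega(\rho):=\sup\{w_\nu(B)\mid \nu=1,\dots,N,\ \operatorname{diag}(B)\le\rho\}.$$
A sequence of boxes is *exhaustive* if it is nested and its widths tend to zero. The bounds are *convergent* in the sense of [3] if $w_\nu(B^k)\to0$ along every exhaustive sequence. We ask for the same without nestedness.

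**Assumption 2.1.** *We have $\omega(\rho)\to0$ as $\rho\to0$.*

This holds, for instance, if the bounding errors are at most a constant times a positive power of the width. It also holds for convergent bounds that are *monotone*, meaning that passing to a sub-box never worsens them.

**Lemma 2.2.** *Monotone convergent bounds satisfy Assumption 2.1.*

*Proof.* Otherwise there are a player $\nu$, some $c>0$ and boxes $B^k$ with $w_\nu(B^k)\ge c$ whose widths tend to zero. We may assume that their midpoints converge to some $x$. Let $C^j$ be the union of the cells containing $x$ in the $j$-th dyadic grid on $\Omega$. The boxes $C^j$ form an exhaustive sequence of neighborhoods of $x$ in $\Omega$. Each contains some $B^k$, so $w_\nu(C^j)\ge c$ for all $j$, contradicting convergence. □

Any convergent bounds can be made monotone. On a singleton, evaluate $\theta_\nu$. On any other box $B$, take the best bounds over the finitely many boxes $C\supseteq B$ that are unions of cells of a dyadic grid with cell width at least $\operatorname{diag}(B)$. The boxes $C^j$ above show that convergence is preserved.

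### 2.2 ε-Nash equilibria as level sets

We define
$$v_\nu(x):=\min_{y^\nu\in\Omega_\nu}\theta_\nu(y^\nu,x^{-\nu}),\qquad r(x):=\max_{\nu}\big(\theta_\nu(x)-v_\nu(x)\big).$$
The function $r$ is nonnegative, and it is continuous because each $\theta_\nu$ is uniformly continuous. The sets of *ε-Nash equilibria* and of *strict ε-Nash equilibria* are
$$E_\varepsilon=\{x\in\Omega\mid r(x)\le\varepsilon\},\qquad E_\varepsilon^<=\{x\in\Omega\mid r(x)<\varepsilon\}.$$
In particular, $E=E_0$.

## 3 The branch-and-bound algorithm

### 3.1 The two tests

The method keeps a list $\mathcal N$ of candidate boxes, a sub-list $\widetilde{\mathcal N}$ of *accepted* boxes, and a list $\mathcal L$ of boxes in which it looks for deviations. Boxes in $\mathcal N\setminus\widetilde{\mathcal N}$ are called *undecided*.

To test a box $X=X_1\times\dots\times X_N$, consider for each player the list
$$\mathcal L_\nu(X):=\{Y\in\mathcal L\mid \operatorname{pr}_{x^{-\nu}}Y\cap\operatorname{pr}_{x^{-\nu}}X\ne\emptyset\}.$$
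Choose a *witness* $Y^\nu=Y^\nu(X)$ that minimizes $\ell_\nu$ over this list. With the $\nu$-part $\widehat y^\nu$ of its midpoint, put
$$Z^\nu=Z^\nu(X):=X_1\times\dots\times X_{\nu-1}\times\{\widehat y^\nu\}\times X_{\nu+1}\times\dots\times X_N.$$
The tests use the two numbers
$$a(X):=\max_\nu\big(\ell_\nu(X)-u_\nu(Z^\nu)\big),\qquad b(X):=\max_\nu\big(u_\nu(X)-\ell_\nu(Y^\nu)\big).$$

### 3.2 Formal description

For boxes $A=[\underline a,\overline a]$ and $B=[\underline b,\overline b]$, let $\Delta(A,B)$ be the vector with entries $\max\{0,\underline b_i-\underline a_i,\overline a_i-\overline b_i\}$. The outer approximation, the inner approximation and the stopping quantity are
$$O:=\bigcup_{X\in\mathcal N}X,\qquad I:=\bigcup_{X\in\widetilde{\mathcal N}}X,\qquad d:=\max_{X\in\mathcal N}\min_{\widetilde X\in\widetilde{\mathcal N}}\|\Delta(X,\widetilde X)\|_2 .$$
An index $k$ refers to the end of iteration $k$.

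> **Algorithm 1.**
>
> **Input:** tolerances $0\le\eta\le\varepsilon$ and $\tau\ge0$.
>
> **Initialization:** $\mathcal L:=\{\Omega\}$, $\mathcal N:=\{\Omega\}$, $\widetilde{\mathcal N}:=\emptyset$.
>
> **While** $\mathcal N\neq\emptyset$ and $d>\tau$:
>
> 1. Select an undecided box $X$, bisect it, and replace it in $\mathcal N$ by its halves $X^1,X^2$.
> 2. For $i=1,2$: if $a(X^i)>\eta$, discard $X^i$ from $\mathcal N$. Otherwise, if $b(X^i)<\varepsilon$, add $X^i$ to $\widetilde{\mathcal N}$.
> 3. Bisect every witness used in Step 2, and replace it in $\mathcal L$ by its halves.
> 4. Optionally delete boxes from $\mathcal L$ (fathoming).

Algorithm 3 of [3] is printed with $\eta=0$, whereas its announced output corresponds to $\eta=\varepsilon$. We read its Step 6 as bisecting the witnesses of both halves, in agreement with the list sizes in [3, Table 1]. A variant of the acceptance test is treated in Remark 4.7.

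The following conditions are Assumptions 3.2 and 5.2 of [3].

**Assumption 3.1.** *The boxes in $\mathcal L$ always cover $\bigcup_\nu\operatorname{gph}S_\nu$.*

**Assumption 3.2.** *In an infinite run, every undecided box on which $r$ is not identically equal to $\varepsilon$ is eventually selected.*

The next lemma relates the stopping quantity to the Hausdorff distance.

**Lemma 3.3.** *For $\mathcal N\ne\emptyset$, let $h$ be the largest width of an undecided box, or zero if there is none. Then $\delta(O,I)\le d\le\delta(O,I)+h$.*

*Proof.* For $\widetilde{\mathcal N}=\emptyset$ all three terms are $+\infty$. Otherwise, let $A,B$ be boxes and $x\in A$. The projection of $x$ onto $B$ changes coordinate $i$ by at most $\Delta_i(A,B)$. Since $I\subseteq O$, this gives the first inequality.

For every $y\in B$ we also have $\Delta_i(A,B)\le|x_i-y_i|+(\overline a_i-\underline a_i)$, and hence $\|\Delta(A,B)\|_2\le\|x-y\|_2+\operatorname{diag}(A)$. Apply this to an undecided box $A$, a point $y\in I$ nearest to $x$, and an accepted box $B\ni y$. Since accepted boxes satisfy $\Delta(A,A)=0$, the second inequality follows. □

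## 4 Proof of convergence

### 4.1 Two observations

Let $\rho_k$ be the largest width among the selected box and the witnesses in iteration $k$.

**Lemma 4.1.** *Under Assumption 3.1, every box $X$ tested in iteration $k$ satisfies*
$$a(X)\ \le\ r(x)\ \le\ b(X)\ \le\ a(X)+3\,\omega(\rho_k)\qquad\text{for all }x\in X.$$

*Proof.* Fix $\nu$, $x\in X$ and $y^\nu\in S_\nu(x^{-\nu})$. By Assumption 3.1, the point $(y^\nu,x^{-\nu})$ lies in a box of $\mathcal L$, and this box belongs to $\mathcal L_\nu(X)$. The point $(\widehat y^\nu,x^{-\nu})$ lies in $Z^\nu$. Therefore
$$\ell_\nu(Y^\nu)\ \le\ v_\nu(x)\ \le\ u_\nu(Z^\nu).\tag{1}$$
Subtracting this from $\ell_\nu(X)\le\theta_\nu(x)\le u_\nu(X)$ and maximizing over $\nu$ gives the first two inequalities.

The boxes $Y^\nu$ and $Z^\nu$ intersect, because their $\nu$-parts both contain $\widehat y^\nu$ and their projections to the $x^{-\nu}$-space meet. Hence $\ell_\nu(Z^\nu)\le u_\nu(Y^\nu)$, and so
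$$u_\nu(Z^\nu)-\ell_\nu(Y^\nu)\ \le\ w_\nu(Y^\nu)+w_\nu(Z^\nu).\tag{2}$$
Thus the $\nu$-th term of $b(X)$ exceeds that of $a(X)$ by at most $w_\nu(X)+w_\nu(Y^\nu)+w_\nu(Z^\nu)$. All three boxes have width at most $\rho_k$. □

**Lemma 4.2.** *In every infinite run we have $\rho_k\to0$.*

*Proof.* Bisection multiplies the width by at most $\sqrt{1-3/(4n)}<1$. The boxes that ever occur in $\mathcal N$ form a binary tree with root $\Omega$, and so do those of $\mathcal L$. For any $\rho>0$, these two trees therefore have only finitely many nodes of width above $\rho$. Each iteration with $\rho_k>\rho$ bisects such a node, and no node is bisected twice. □

Together, the lemmas tell us where undecided boxes can arise.

**Proposition 4.3.** *Consider an infinite run under Assumptions 2.1 and 3.1. For every $\gamma>0$ there is some $K$ such that every box $X$ which is tested after iteration $K$ and left undecided satisfies*
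$$\operatorname{diag}(X)\le\gamma\qquad\text{and}\qquad \varepsilon-\gamma\le r(x)\le\eta+\gamma\quad\text{for all }x\in X.\tag{3}$$

*Proof.* Choose $K$ with $\rho_k\le\gamma$ and $3\omega(\rho_k)\le\gamma$ for all $k>K$. An undecided box has $a(X)\le\eta$ and $b(X)\ge\varepsilon$. Lemma 4.1 then gives
$$\varepsilon-\gamma\le a(X)\le r(x)\le b(X)\le\eta+\gamma .\qquad\square$$

### 4.2 Convergence and termination

We can now prove the main result. Its part (d) is [3, Theorem 5.5], and part (c) gives [3, Propositions 5.3 and 5.4]. Part (b) contains [3, Corollary 5.7].

**Theorem 4.4.** *Consider Algorithm 1 with $0\le\eta\le\varepsilon$ and $\tau\ge0$ under Assumptions 2.1, 3.1 and 3.2.*

*(a) In every iteration, $I_k\subseteq E_\varepsilon^<$ and $E_\eta\subseteq O_k$.*

*(b) If $\eta<\varepsilon$ or $E_\varepsilon=\emptyset$, the algorithm terminates, in the latter case with $\mathcal N=\emptyset$.*

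*(c) If the run is infinite, then $\delta(O_k,E_\varepsilon)\to0$. If also $E_\varepsilon^<\ne\emptyset$, then $\delta(I_k,E_\varepsilon^<)\to0$.*

*(d) If the run is infinite, $E_\varepsilon^<\ne\emptyset$ and $\delta(E_\varepsilon,E_\varepsilon^<)=0$, then $\delta(O_k,I_k)\to0$ and $d_k\to0$.*

*Proof.* (a) By Lemma 4.1, we have $r<\varepsilon$ on accepted boxes and $r>\eta$ on discarded boxes.

(b) Suppose the run is infinite. If $\eta<\varepsilon$ or $\min_\Omega r>\varepsilon$, then no box satisfies (3) for small $\gamma$. After iteration $K$, every iteration thus removes one undecided box and creates none, which cannot continue forever. If $E_\varepsilon=\emptyset$, no box is accepted, so the algorithm can only stop with $\mathcal N=\emptyset$.

(c) By (b), we have $\eta=\varepsilon$ and $E_\varepsilon\ne\emptyset$. Fix $\gamma>0$ and take $K$ from Proposition 4.3. Each of the finitely many boxes that are undecided at the end of iteration $K$ is eventually selected, unless $r\equiv\varepsilon$ on it. Hence, for all large $k$,
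$$\text{every undecided box satisfies (3) or has }r\equiv\varepsilon.\tag{4}$$
In both cases $|r-\varepsilon|\le\gamma$ on the box. Together with (a), this yields
$$E^<_{\varepsilon-\gamma}\ \subseteq\ I_k\ \subseteq\ E^<_\varepsilon\ \subseteq\ E_\varepsilon\ \subseteq\ O_k\ \subseteq\ E_{\varepsilon+\gamma}.$$

Now let $\sigma>0$. On the compact set of points of $\Omega$ at distance at least $\sigma$ from $E_\varepsilon$ we have $r>\varepsilon$, so $E_{\varepsilon+\gamma}$ avoids this set for small $\gamma$. If $E^<_\varepsilon$ is nonempty, it has a finite $\sigma$-dense subset, and this subset lies in $E^<_{\varepsilon-\gamma}$ for small $\gamma$. Hence the two distances in (c) are at most $\sigma$ for large $k$.

(d) The first limit follows from (c) and the triangle inequality. Every box obtained by bisections has nonempty interior relative to $\Omega$. Since $E^<_\varepsilon$ is dense in $E_\varepsilon$, no such box can have $r\equiv\varepsilon$. By (4), the largest width of an undecided box therefore tends to zero, and Lemma 3.3 gives $d_k\to0$. □

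For the printed test $\eta=0<\varepsilon$, part (b) shows that the run is finite even for $\tau=0$. The infinite runs in (c) and (d) occur only for $\eta=\varepsilon$. The next result contains [3, Corollary 5.6] for both tests.

**Corollary 4.5.** *Let Assumptions 2.1, 3.1 and 3.2 hold, and let $\tau>0$, $E^<_\varepsilon\ne\emptyset$ and $\delta(E_\varepsilon,E^<_\varepsilon)=0$. Then Algorithm 1 terminates for every $\eta\in[0,\varepsilon]$. For $\eta=\varepsilon$ its output satisfies*
$$I\subseteq E^<_\varepsilon\subseteq E_\varepsilon\subseteq O\qquad\text{and}\qquad\delta(O,I)\le\tau.$$

*Proof.* An infinite run would have $d_k>\tau$ for all $k$, contrary to Theorem 4.4(d). For $\eta=\varepsilon$, the inclusions are Theorem 4.4(a). They imply $\mathcal N\ne\emptyset$, so the algorithm stops with $d\le\tau$, and Lemma 3.3 applies. □

For $\eta=\varepsilon=0$ no box is accepted. If a largest box is always selected, we obtain the conceptual algorithm of [3] with tolerance zero, and its Theorem 3.4 becomes a special case.

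**Corollary 4.6.** *Let Assumptions 2.1 and 3.1 hold, let $\eta=\varepsilon=0$, and always select a largest undecided box. If the run is infinite, then $\delta(O_k,E)\to0$.*

*Proof.* By Lemma 4.2, this selection rule satisfies Assumption 3.2. Apply Theorem 4.4(c). □

**Remark 4.7.** In the pseudocode of [3], unlike in its text, the acceptance test for a half $X^i$ minimizes $\ell_\nu$ over the list $\mathcal L_\nu(X)=\mathcal L_\nu(X^1)\cup\mathcal L_\nu(X^2)$ of the parent box. For $i,j\in\{1,2\}$ and $x\in X^1\cap X^2$, inequalities (1) and (2) give
$$\ell_\nu(Y^\nu(X^i))\le v_\nu(x)\le\ell_\nu(Y^\nu(X^j))+2\omega(\rho_k).$$
So this variant increases $b(X^i)$ by at most $2\omega(\rho_k)$. Lemma 4.1 then holds with 5 in place of 3, and all conclusions remain valid.

## 5 Illustrative examples

This section shows that the two corrections from Section 1 are needed. In all examples we take $\tau<1/2$, never fathom, and select a largest undecided box. Thus Assumptions 3.1 and 3.2 hold. Bounds are exact unless stated otherwise.

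### 5.1 The discarding test

**Example 5.1.** Let $N=1$, $\Omega=[0,1]$, $\theta_1(x)=x$, $\varepsilon=1$ and $\eta=0$. The first iteration accepts $[0,1/2]$ and leaves $[1/2,1]$ undecided. In the second iteration we have $\widehat y^1=1/4$, and both halves of $[1/2,1]$ are discarded. The output is $O=I=[0,1/2]$, although $E_\varepsilon=[0,1]$.

### 5.2 Bounds that converge only along nested sequences

In the next two examples $\varepsilon=1/2$, and $\eta\in[0,\varepsilon]$ is arbitrary. All hypotheses of [3, Theorem 5.5 and Corollary 5.6] hold, but the run is infinite and $\delta(O_k,I_k)$ does not tend to zero.

**Example 5.2 (upper bounds).** Let $\Omega=[0,1]^2$ and $\theta_\nu(x)=x^\nu$ for $\nu=1,2$. Then $E^<_\varepsilon=[0,1/2)^2$ is dense in $E_\varepsilon$. First run the algorithm with discarding switched off. Then $O_k=\Omega$ and $d_k\ge\delta(O_k,I_k)\ge1/2$, so the run is infinite.

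Let $\mathcal Z$ be the family of all segments $Z^\nu$ that occur in this run, and raise the upper bounds by 1 on the members of $\mathcal Z$. The bounds on the two-dimensional boxes in the lists are unchanged, and now $a(X)\le0$ in every test. Hence the same run is a run of Algorithm 1 with the modified bounds.

It remains to see that these bounds are convergent. Suppose that an exhaustive sequence has a term in $\mathcal Z$, say $\{c\}\times J$. Later terms in $\mathcal Z$ then have the form $\{c\}\times J'$. The number $c$ is the midpoint of exactly one dyadic interval, and a witness producing such a segment has that interval as an edge. By Lemma 4.2, whose proof does not use the tests, there are only finitely many such segments. Each has positive length, so the sequence eventually leaves $\mathcal Z$.

**Example 5.3 (lower bounds).** Let $\Omega_1=[0,1]$ and $\Omega_2=\{0\}$, and identify boxes with intervals. Put
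$$\theta_1(t)=\min\{1,256(1-t)\},\qquad\theta_2=0.$$
Then $E^<_\varepsilon=(511/512,1]$ is dense in $E_\varepsilon$. Call an interval $[s,t]$ *bad* if $s>0$ and $t-s\ge s^2/32$, and decrease $\ell_1$ by 2 on bad intervals. Left endpoints do not decrease along an exhaustive sequence, so such a sequence has only finitely many bad terms. Hence the bounds are convergent. The midpoint of a bad interval is at most $255/256$, so $\theta_1$ equals 1 there.

All admissible witnesses of player 2 are tied. Let this player choose the interval of $\mathcal L$ containing 0 whenever it is admissible. We show by induction that no box is ever discarded or accepted. In iteration 1, both halves have $a=0$ and $b=1$.

Now let $2^m\le k<2^{m+1}$ with $m\ge1$. The earlier iterations have selected $[0,2^{-j}]$ for $j=0,\dots,m-1$, and each time the interval of $\mathcal L$ containing 0 was bisected. Thus $[2^{-m},2^{1-m}]$ is a union of members of $\mathcal L$. Since $|\mathcal L|\le1+4(k-1)<2^{m+3}$, one of these members has length at least $2^{-2m-3}$, and it is bad. As $\mathcal L_1(X)=\mathcal L$ for every $X$, the witness of player 1 is bad too. This gives $u_1(Z^1)=1$ and $\ell_1(Y^1)\le-1$, so both halves have $a\le0$ and $b\ge1$.

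Consequently, $O_k=\Omega$ and $I_k=\emptyset$ for all $k$.

## 6 Conclusions

For uniformly convergent bounds, and under the selection and fathoming conditions of [3], the convergence theory of the method reduces to one gap estimate and one counting argument. Density of the strict ε-Nash equilibria is needed only to make the two approximations meet and to trigger the stopping criterion when $\eta=\varepsilon$. We have not addressed constraints other than boxes.
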